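# Quiet Rounds Determine the Regret of Linear Contextual Bandits under Adversarial Corruption and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for linear contextual bandits with corrupted, heavy-tailed rewards add two terms: one for the total size of the observed noise scales, and one for the corruption budget $C$. We ask what the regret is when the noise scales vary independently of the decision sets. For i.i.d. finite decision sets and i.i.d. scales with any unknown law, we determine the minimax regret up to logarithmic factors. The result is sharp jointly in the dimension $d$, the horizon $T$, the budget $C\ge\sqrt d$, the moment order $1+\epsilon$, and the law of the scales. The rate is governed by the rounds with little noise, and it is not additive. For uniformly distributed scales, finite variance and $dC^2\le T$, it is $(d^2CT)^{1/3}$. With finite variance, our bounds also match for every deterministic sequence of scales. For arbitrary decision sets and i.i.d. scales, a second algorithm with $\mathcal O(1)$ updates per round is optimal within a factor $\tilde{\mathcal O}(\sqrt d)$.

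## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks $X_t$ from a decision set $\mathcal X_t\subset\mathbb R^d$ and is told a noisy value of $\langle X_t,\theta^*\rangle$. Tani and Futami (2026) study a version in which the noise has $(1+\epsilon)$-th moment at most $\nu_t^{1+\epsilon}$ and an adversary alters the rewards by a total of $C$. Their learner observes the scale $\nu_t$ after acting and obtains regret

$$
\tilde{\mathcal O}\Big(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{\textstyle\sum_t\nu_t^2}+dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\max\{1,C\}\Big).\tag{1}
$$

Suppose that the scale comes from an outside source, such as market volatility, and is unrelated to the actions on offer. Two effects then compete, and (1) shows neither.

**First, a few quiet rounds can replace many loud ones.** If one round in a hundred is noiseless, the learner can ignore the others, although $\sum_t\nu_t^2$ has hardly changed.

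**Second, relying on few rounds makes corruption cheaper.** The adversary can spend its whole budget on the rounds that the learner trusts.

We determine how these effects balance. Write $p=1+\epsilon$ and $q=p/\epsilon$. When the scales are i.i.d. with distribution function $F$, the answer is

$$
\mathcal R=\min\Big\{T,\ \max_{m\in[d]}\ \inf_{v:F(v)>0}\Big[\frac{\sqrt{dm}\,C}{F(v)}+\sqrt{\frac dm}\Big(\frac{m}{F(v)}\Big)^{1/q}v\,T^{1/p}\Big]\Big\}.\tag{2}
$$

Here $v$ is the largest scale that the learner uses. The integer $m$ describes the error that the environment hides, which affects a $1/m$ fraction of the actions. Our contributions are as follows.

- We give an algorithm with regret $\tilde{\mathcal O}(\mathcal R)$ for i.i.d. finite decision sets. It knows neither $F$ nor the law of the sets (Theorem 4.3 and Corollary 4.5).
- We prove a matching lower bound (Theorem 4.4). Both bounds extend to every deterministic sequence of scales, and they match for all such sequences when $\epsilon=1$ (Corollary 4.6).
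- For adversarial, possibly infinite decision sets, we obtain regret $\tilde{\mathcal O}(\sqrt d\,\mathcal R)$ with closed-form updates (Theorem 4.8).

Section 2 compares these results with earlier ones, and Section 3 states the model. Section 4 gives the algorithms and guarantees, Section 5 explains the proofs, and Section 6 evaluates (2) in examples. Section 7 lists what remains open. The appendices contain the full proofs.

## 2 Related Work

Table 1 compares the closest results. The sources of our techniques are credited in Appendix A.

| Paper | Decision sets | Noise | Corruption | Rate |
|---|---|---|---|---|
| He et al. (2022) | arbitrary | sub-Gaussian | yes | $d\sqrt T+dC$ |
| Yu et al. (2025) | arbitrary | $\epsilon=1$ | yes | $d\sqrt{\sum_t\nu_t^2}+dC$ |
| Tani and Futami (2026) | arbitrary | any $\epsilon$ | yes | (1) |
| Tajdini et al. (2025) | fixed, finite | any $\epsilon$, $\nu_t=1$ | no | $\sqrt d\,T^{1/p}$ |
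| Zhao et al. (2026) | fixed | $\epsilon=1$ | no | harmonic-mean simple regret |
| Algorithm 1 | i.i.d., finite | any $\epsilon$, i.i.d. scales | yes | $\mathcal R$ (optimal) |
| Algorithm 2 | arbitrary | any $\epsilon$, i.i.d. scales | yes | $\sqrt d\,\mathcal R$ |

*Table 1: Rates with logarithmic factors omitted.*

Tani and Futami build on the moment-dependent bounds of Huang et al. (2023) and Wang et al. (2025). Kim et al. (2026) prove an additive bound for heteroskedastic generalized linear bandits, with a separate lower bound for each of its main terms. All these bounds measure the noise by a sum over rounds. Our lower bound uses noise and corruption on the same instance, and it can exceed the sum of their separate costs by a power of $T$.

Zhao et al. (2026) is the closest work. They showed that, on a fixed action set, the total variance can be replaced by essentially a harmonic mean of the variances. The observation that quiet rounds can decide the rate is therefore theirs. We treat cumulative regret with changing decision sets, corruption and infinite variance. Corruption limits how far the learner can concentrate on quiet rounds, and infinite variance makes the maximum over $m$ in (2) nontrivial.

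## 3 Problem Setting and Challenges

### 3.1 Problem Setting

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. We have $\epsilon\in(0,1]$, so $q\ge2$ and $1/p+1/q=1$. Let $f$ be clipping to $[-2,2]$, which is the derivative of a Huber loss. With $K$ as in Assumption 3.2, put $\Lambda=\lceil8\log(2dKT)\rceil$. A tilde hides powers of $\Lambda$.

All actions and $\theta^*$ have Euclidean norm at most one. In round $t$, the learner sees $\mathcal X_t$ and chooses $X_t\in\mathcal X_t$. It then observes $\nu_t\ge0$ and

$$
r_t=\mu_t+\eta_t+c_t,\qquad \mu_t=\langle X_t,\theta^*\rangle .
$$

Let $\mathcal F_t$ contain everything generated before $\eta_t$, including $X_t$ and $\nu_t$.

**Assumption 3.1.** The noise satisfies $\mathbb E[\eta_t\mid\mathcal F_t]=0$ and $\mathbb E[|\eta_t|^p\mid\mathcal F_t]\le\nu_t^p$. The adversary chooses $c_t$ after seeing $\mathcal F_t$ and $\eta_t$, subject to $\sum_t|c_t|\le C$. The learner knows $\epsilon$ and the bound $C$, and $C\ge\sqrt d$.

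For the upper bounds, a smaller budget can be rounded up to $\sqrt d$.

**Assumption 3.2.** The scales $\nu_1,\dots,\nu_T$ are independent and are drawn before play begins. Their laws are unknown, may differ, and may be point masses. Each $\mathcal X_t$ is drawn from one unknown law $\mathcal D$, independently of the scales and the past, and has at most $K$ elements.

We bound the expectation of $\mathrm{Reg}(T)=\sum_t(\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle-\mu_t)$.

**Definition 3.3 (Resolution).** For $I\subseteq[T]$, let $N_I(v)=\sum_{t\in I}\Pr(\nu_t\le v)$. Define

$$
\phi_m(k,v)=\sqrt{\frac dm}\Big[\frac{mC}{k}+v\Big(\frac mk\Big)^{1/q}\Big],\qquad \phi_m(0,v)=\infty,
$$

$$
\Delta(I)=\min\Big\{1,\ \max_{m\in[d]}\inf_{v\ge0}\phi_m(N_I(v),v)\Big\},\qquad
\mathcal R=\max_{n\le T}n\,\Delta([n]).
$$

Note that $\mathcal R\ge\Delta([1])=1$. For i.i.d. scales, $N_{[n]}(v)=nF(v)$ and $n\Delta([n])$ is nondecreasing, so this definition agrees with (2).

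### 3.2 Limitations of Existing Work

A bound that allows decision sets to be coordinated with the scales cannot benefit from quiet rounds. The environment can offer only the action $0$ whenever $\nu_t$ is small. In fact, He and Gu (2025) show that $d\sqrt{\sum_t\nu_t^2}$ is necessary, up to logarithms, for unrestricted decision sets. Some independence assumption is therefore needed.

Even with independence, discarding all rounds above one cutoff does not suffice to prove (2). The same cutoff must then serve every $m$, which leads to $\inf_v\max_m$ in place of $\max_m\inf_v$. Section 6 shows that these two quantities can differ by a factor $d^{(1-\epsilon)/4}$.

## 4 Method

### 4.1 Our algorithm

Divide time into batches $I_\ell=\{2^{\ell-1},\dots,2^\ell-1\}\cap[T]$. After batch $\ell$, define the *width* of a vector $x$ by the convex program

$$
W_\ell(x)=\min_{a\in\mathbb R^{I_\ell}}\Big\{C\|a\|_\infty+\Big(\sum_{t\in I_\ell}|a_t\nu_t|^p\Big)^{1/p}+\Big\|x-\sum_{t\in I_\ell}a_tX_t\Big\|_2\Big\}.\tag{3}
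$$

The three terms measure the sensitivity of $\sum_ta_tr_t$ to corruption, its noise, and its bias. The function $W_\ell$ is subadditive and absolutely homogeneous, and $W_\ell(x)\le\|x\|_2$. Using a minimizer $a$, estimate $\langle x,\theta^*\rangle$ by

$$
\hat\mu_\ell(x)=W_\ell(x)\sum_{t\in I_\ell}f\Big(\frac{a_tr_t}{W_\ell(x)}\Big),\qquad \hat\mu_\ell(0)=0 .
$$

These estimates define elimination rules that apply to any decision set. Put $\mathcal E_0(\mathcal X)=\mathcal X$. Let $\mathcal E_\ell(\mathcal X)$ consist of those $x\in\mathcal E_{\ell-1}(\mathcal X)$ for which

$$
\hat\mu_\ell(x)+2\Lambda W_\ell(x)\ \ge\ \max_{y\in\mathcal E_{\ell-1}(\mathcal X)}\{\hat\mu_\ell(y)-2\Lambda W_\ell(y)\}.
$$

All ties are broken by a fixed rule.

**Algorithm 1 (Quiet-round elimination).** Play any action in round 1. For $\ell=2,3,\dots$, do the following.

1. Let $J=|I_{\ell-1}|$. List the sets $\mathcal E_{\ell-2}(\mathcal X_s)$, $s\in I_{\ell-1}$, as $\mathcal A_1,\dots,\mathcal A_J$. Put $h=\sqrt{d/J}$ and $U_0=\Lambda^2h^2\,\mathrm{Id}$.
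2. For $i=1,\dots,J$, let $y_i$ maximize $\|x\|_{U_{i-1}^{-1}}$ over $\mathcal A_i$, and let $u_i$ be the maximum. Set $U_i=U_{i-1}+\min\{1,h/u_i\}\,y_iy_i^\top$.
3. In each round $t\in I_\ell$, draw $i_t$ uniformly from $[J]$. Play the maximizer of $\|x\|_{U_{i_t-1}^{-1}}$ over $\mathcal E_{\ell-2}(\mathcal X_t)$.

The lag of two batches makes the decision sets in Step 1 independent of the rule applied to them. The next two lemmas show that the confidence intervals are valid and short. Assumptions 3.1 and 3.2 are in force until Theorem 4.8.

**Lemma 4.1.** With probability at least $1-1/T$, every batch $\ell$ and every $x\in\bigcup_t\mathcal X_t$ satisfy $|\hat\mu_\ell(x)-\langle x,\theta^*\rangle|\le2\Lambda W_\ell(x)$.

**Lemma 4.2.** Let $I_\ell$ be a complete batch with $\ell\ge2$, and let $\mathcal X\sim\mathcal D$ be an independent draw. Then

$$
\mathbb E\min\Big\{1,\max_{x\in\mathcal E_{\ell-2}(\mathcal X)}W_\ell(x)\Big\}\le2000\,\Lambda^2\Delta(I_\ell).
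$$

### 4.2 Regret guarantee

**Theorem 4.3 (Upper bound).** With an empty minimum read as one, Algorithm 1 satisfies

$$
\mathbb E\,\mathrm{Reg}(T)=\mathcal O\Big(\Lambda^3\sum_\ell|I_\ell|\min_{1\le j\le\ell-2}\Delta(I_j)\Big).
$$

**Theorem 4.4 (Lower bound).** Fix any $d,T,\epsilon$, any $C\ge\sqrt d$, and any laws for the scales. There is a fixed decision set with at most $16dT$ actions on which every algorithm suffers

$$
\mathbb E\,\mathrm{Reg}(T)\ge\frac{\mathcal R}{200\log^{3/2}(8T)}
$$

for some $\theta^*$, noise and adversary. This holds even if the learner sees all the scales in advance.

In the two corollaries, the minimax regret is taken over all environments with the given scale laws, and $16dT\le K\le(dT)^{\mathcal O(1)}$.

**Corollary 4.5.** If the scales are i.i.d., the minimax regret is $\tilde\Theta(\mathcal R)$ for every $\epsilon\in(0,1]$, and Algorithm 1 attains it. The same holds if $\nu_t$ is stochastically nonincreasing in $t$.

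**Corollary 4.6.** For arbitrary scale laws, Algorithm 1 has expected regret $\tilde{\mathcal O}(d^{\frac{1-\epsilon}{2(1+\epsilon)}}\mathcal R)$. In particular, let $\epsilon=1$, let the scales be deterministic, and let $\nu_{n,(k)}$ be the $k$-th smallest of $\nu_1,\dots,\nu_n$. Then the minimax regret is

$$
\tilde\Theta\Big(\max_{n\le T}\ n\cdot\min\Big\{1,\ \min_{k\le n}\Big[\frac{dC}k+\nu_{n,(k)}\sqrt{\frac dk}\Big]\Big\}\Big).
$$

**Remark 4.7.** Take $v^p=2|I|^{-1}\sum_{t\in I}\mathbb E\nu_t^p$. Markov's inequality gives $N_I(v)\ge|I|/2$, and hence

$$
|I|\Delta(I)\le2dC+2\sqrt d\,\Big(\sum_{t\in I}\mathbb E\nu_t^p\Big)^{1/p}.
$$

For deterministic scales, Theorem 4.3 therefore gives at most $\tilde{\mathcal O}(\sqrt d\,\|\nu\|_p+dC)$. By Hölder's inequality, this is never worse than (1) under our assumptions.

Algorithm 1 stores its data and solves convex programs. The next algorithm updates its estimate in $\mathcal O(d^2)$ time, independently of $t$, and allows arbitrary decision sets. Here $\Lambda$ is defined with $K=1$.

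**Algorithm 2.** Set $\kappa=d\Lambda$, $\beta=2\Lambda\sqrt\kappa$, $V_0=\mathrm{Id}$ and $z_0=0$. In round $t$, play the maximizer of $\langle x,V_{t-1}^{-1}z_{t-1}\rangle+\beta\|x\|_{V_{t-1}^{-1}}$. Put $w_t=\|X_t\|_{V_{t-1}^{-1}}$. If $w_t>0$, update

$$
a_t=\min\Big\{\frac{\sqrt d}C,\frac{w_t^{q-1}}{\nu_t^q}\Big\},\qquad
V_t=V_{t-1}+\frac{a_t}{w_t}X_tX_t^\top,\qquad
z_t=z_{t-1}+f(a_tr_t)\frac{X_t}{w_t}.
$$

**Theorem 4.8.** Keep Assumption 3.1, and let the decision sets be compact and adaptively chosen. Suppose that each $\nu_t\sim F$ is drawn after $X_t$, independently of everything before it. Without knowing $F$, Algorithm 2 satisfies

$$
\mathbb E\,\mathrm{Reg}(T)=\tilde{\mathcal O}\Big(\inf_{v:F(v)>0}\Big[\frac{dC}{F(v)}+\sqrt d\Big(\frac d{F(v)}\Big)^{1/q}v\,T^{1/p}\Big]\Big).
$$

In particular, its expected regret is $\tilde{\mathcal O}(\sqrt d\,\mathcal R)$.

The environment in Theorem 4.4 looks only at the current scale, so that lower bound also applies to this model.

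## 5 Proof Sketch

The main step is Lemma 4.2, for which we construct a good solution of (3).

**One cutoff for each coefficient size.** Under the exploration rule of Algorithm 1, a typical action is approximately $\sqrt d\,\mathbb E[gX]$. Here $X$ is an explored action, and the coefficient $g$ satisfies $\mathbb Eg^2\lesssim1$ and $|g|\lesssim\sqrt d$. Thus $|g|\approx\sqrt m$ on at most about a $1/m$ fraction of the rounds. Estimating this part of the expectation from $k$ rounds of scale at most $v$ costs $\phi_m(k,v)$. We choose $v$ separately for each $m$.

**Removing the sampling error.** Contexts need not repeat, so the subsamples reproduce the target action only approximately. We show that the residual halves with constant probability. Repeating the construction on logarithmically many disjoint groups of rounds makes it negligible.

**Lower bound.** We place $\theta^*$ in one of $m$ orthogonal blocks, each filled with nearly orthogonal actions. Corruption erases the rewards in quiet rounds. In the other rounds, the mean is carried by a rare large reward. With constant probability, the learner sees only zeros.

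## 6 Examples

We report no simulations. Instead we evaluate (2) for two families of laws, omitting the cap at $T$.

**Power-law scales.** Let $F(v)=v^\alpha$ on $[0,1]$ and assume $dC^p\le T$. If $\alpha<q$, the two terms of (2) balance at $F(v)=(mC^p/T)^{\alpha/(\alpha+p)}$. If $\alpha\ge q$, the choice $v=1$ is optimal. Maximizing over $m$ gives

$$
\mathcal R\asymp d^{\max\{1/2,\,1-\gamma\}}\,T^{\gamma}\,C^{1-p\gamma},\qquad \gamma=\min\Big\{\frac\alpha{\alpha+p},\frac1p\Big\}.
$$

For uniform scales and $\epsilon=1$, this is $(d^2CT)^{1/3}$, whereas (1) gives $d\sqrt T+dC$.

In this case no bound $A(T)+B(C)$ with $A,B\ge0$ is tight, even for fixed $d$. Tightness at $C=\sqrt d$ forces $A(T)=\tilde{\mathcal O}(T^{1/3})$. Tightness at $T\asymp dC^2$ forces $B(C)=\tilde{\mathcal O}(C)$. Yet at $C=T^{1/3}$ the minimax regret is $\tilde\Theta(T^{4/9})$.

**Occasional noiseless rounds.** Let $\nu_t=0$ with probability $\rho$, and $\nu_t=1$ otherwise. Only $v\in\{0,1\}$ matters. The corruption term at $v=0$ meets the noise term at $v=1$ when $m=T(\rho/C)^p$. Hence

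$$
\mathcal R\asymp dC+\min\Big\{\frac{dC}\rho,\ \ \sqrt{dT}\Big(\frac C\rho\Big)^{\frac{1-\epsilon}2},\ \ \sqrt d\,T^{\frac1{1+\epsilon}}\Big\}.
$$

The outer entries of the minimum correspond to using only the noiseless rounds and to using all rounds. The middle entry comes from combining the two, and it helps only when $\epsilon<1$. At $C/\rho=T^{1/p}/\sqrt d$, it is smaller than both other entries by a factor $d^{(1-\epsilon)/4}$.

## 7 Conclusion

When the noise scales are independent of the decision sets, the regret depends on how many quiet rounds there are and on how cheaply they can be corrupted. Formula (2) describes this dependence up to logarithms for i.i.d. scales and i.i.d. finite decision sets.

Three cases remain open. For $\epsilon<1$ and general time-varying scale laws, our bounds differ by at most $d^{(1-\epsilon)/(2(1+\epsilon))}$. For arbitrary decision sets, they differ by at most $\sqrt d$. For $C<\sqrt d$, we do not claim a sharp rate.

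## A Additional Related Work

**Estimation.** Choosing the coefficients of a linear estimator by convex optimization is classical (Donoho, 1994). Clipping each product of a coefficient and a reward follows Shao et al. (2018) and Xue et al. (2020). The uncertainty-based weights in both algorithms come from He et al. (2022). At $\epsilon=1$, the weight $a_t/w_t$ in Algorithm 2 is essentially that of Yu et al. (2025) and Tani and Futami (2026).

**Exploration.** Batched elimination with random contexts follows Ruan et al. (2021). Steps 2 and 3 of Algorithm 1 are a weighted form of the planner and sampler of Zanette et al. (2021). Zhang et al. (2021) use matrix concentration with a changing normalizer for a similar purpose. Correcting a residual with fresh samples is the golfing scheme of Gross (2011).

**Lower bounds.** Our construction combines rare large rewards (Bubeck et al., 2013), an adversary that zeroes rewards (Bogunovic et al., 2021), and nearly orthogonal actions (Du et al., 2020).

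## B Analysis for the Confidence Interval

### B.1 Proof of Lemma 4.1

Add all the decision sets and all the indices $i_s$ to every $\mathcal F_t$. Those from rounds after $t$ are independent of $(\mathcal F_t,\eta_t)$, so the moment conditions remain valid. In this enlarged filtration, every action of batch $\ell$ is determined when the batch begins. So is the minimizer in (3), for each $x\in\bigcup_s\mathcal X_s$.

Fix $\ell$ and such an $x\neq0$. Then $W=W_\ell(x)>0$. With $b_t=a_t/W$, we have

$$
|b_t|\le\frac1C\le1,\qquad \sum_t|b_t\nu_t|^p\le1,\qquad \Big|\sum_tb_t\mu_t-\frac{\langle x,\theta^*\rangle}W\Big|\le1 .
$$

Let $Z_t=f(b_t\mu_t+b_t\eta_t)-b_t\mu_t$. Lemma D.1 and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give

$$
\mathbb E[e^{\pm Z_t/3}\mid\mathcal F_t]\le\exp\big(\tfrac23|b_t\nu_t|^p\big).
$$

Hence $|\sum_tZ_t|\le2+3\log(2/\delta)$ with probability at least $1-\delta$. Since $f$ is 1-Lipschitz, corruption changes $\sum_tf(b_tr_t)$ by at most $\sum_t|b_tc_t|\le1$. Therefore

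$$
|\hat\mu_\ell(x)-\langle x,\theta^*\rangle|\le\big(4+3\log(2/\delta)\big)W .
$$

For $\delta=1/(KT^3)$, the factor is at most $2\Lambda$. A union bound over at most $KT^2$ pairs $(\ell,x)$ finishes the proof. ∎

### B.2 The exploration rule

Fix $\ell\ge2$. For $t\in I_\ell$, put $\omega_t=\min\{1,h/\|X_t\|_{U_{i_t-1}^{-1}}\}\in(0,1]$. Given the scales and the history through batch $\ell-1$, the pairs $(X_t,\omega_t)$ are i.i.d. Let $\Sigma$ be the conditional mean of $\omega_tX_tX_t^\top$, and put

$$
M=\Sigma+U_0/J=\Sigma+(\Lambda^2d/J^2)\,\mathrm{Id}.
$$

**Lemma B.1.** The event $\mathcal G=\{U_J\preceq4JM\}$ has probability at least $1-1/T$. On this event, $\omega_t\|X_t\|_{M^{-1}}\le2\sqrt d$. Moreover, for an independent $\mathcal X\sim\mathcal D$,

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{x\in\mathcal E_{\ell-2}(\mathcal X)}\|x\|_{M^{-1}}\Big]\le2\Lambda\sqrt d .
$$

*Proof.* Condition on the scales and the history through batch $\ell-2$, so that the $\mathcal A_i$ are i.i.d. Write $\mathbb E_i$ for expectation given $\mathcal A_1,\dots,\mathcal A_i$, and let $Y_i=U_i-U_{i-1}$. Step 3 of the algorithm gives $J\Sigma=\sum_i\mathbb E_{i-1}Y_i$. Since $u_i\le1/(\Lambda h)$,

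$$
\|U_{i-1}^{-1/2}Y_iU_{i-1}^{-1/2}\|_{\rm op}=\min\{u_i^2,hu_i\}\le1/\Lambda .\tag{4}
$$

Define

$$
D_i=\sum_{j\le i}(Y_j-2\mathbb E_{j-1}Y_j),\qquad \Phi(D,U)=\operatorname{tr}\exp(\Lambda U^{-1/2}DU^{-1/2}).
$$

By (4) and Lemma D.2, $\mathbb E_{i-1}\Phi(D_i,U_{i-1})\le\Phi(D_{i-1},U_{i-1})$.

The $k$-th largest eigenvalue of $U^{-1/2}DU^{-1/2}$ equals

$$
\max_{\dim E=k}\ \min_{0\ne z\in E}\ \frac{z^\top Dz}{z^\top Uz}.
$$

If this is positive for $U=U_i$, it is no larger than its value for $U=U_{i-1}$. Each nonpositive eigenvalue contributes at most one to $\Phi$. Thus $\Phi(D_i,U_i)\le\Phi(D_i,U_{i-1})+d$, and so $\mathbb E\Phi(D_J,U_J)\le d(J+1)\le2dT$.

Since $\log(2dT^2)\le\Lambda/2$, Markov's inequality gives $D_J\preceq U_J/2$ with probability at least $1-1/T$. Substituting $D_J=U_J-U_0-2J\Sigma$ yields $\mathcal G$.

On $\mathcal G$, we have $\|x\|_{M^{-1}}\le2\sqrt J\,\|x\|_{U_i^{-1}}$ for every $x$ and every $i\le J$. This proves $\omega_t\|X_t\|_{M^{-1}}\le2\sqrt J\,h=2\sqrt d$. Averaging over $i$, it also bounds the expectation in the lemma by $2J^{-1/2}\,\mathbb E\sum_iu_i$.

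Finally, (4) and the inequality $z\le2\log(1+z)$ on $[0,1]$ give

$$
\sum_i\min\{u_i^2,hu_i\}\le2\log\frac{\det U_J}{\det U_0}\le2d\log(1+T^2)\le\frac{d\Lambda}2 .
$$

Because $u\le h+\min\{u^2,hu\}/h$ and $d/h=Jh$, it follows that $\sum_iu_i\le\Lambda Jh=\Lambda\sqrt{dJ}$. ∎

### B.3 Proof of Lemma 4.2

Write $I=I_\ell$ and $\Delta=\Delta(I)$. We may assume $\Delta\le1/(8\Lambda)$, since otherwise the claim is trivial. Put $\tau=\Lambda\Delta/\sqrt d$.

**Step 1: Cutoffs and groups.** Let $\mathcal M=\{1,4,16,\dots\}\cap[d]$, so that $|\mathcal M|\le\Lambda$. For each $m\in\mathcal M$, choose $v_m$ such that $k_m=N_I(v_m)$ satisfies $\phi_m(k_m,v_m)\le2\Delta$. Since $C\ge\sqrt d$,

$$
2J=|I|\ge k_m\ge\frac d{2\Delta}\ge4\Lambda .\tag{5}
$$

In particular, $\Delta\ge1/(2T)$.

By Chernoff's bound, at least $k_m/2$ rounds of $I$ have $\nu_t\le v_m$, simultaneously for all $m$, except with probability $de^{-\Lambda/2}\le1/T$. Condition on the scales and on the history through batch $\ell-1$. Suppose that this event and $\mathcal G$ both hold.

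Sort $I$ by scale and deal its rounds cyclically into $\Lambda$ groups. In any one group, the set $S_m$ of rounds with $\nu_t\le v_m$ satisfies

$$
|S_m|\ge\Big\lfloor\frac{k_m}{2\Lambda}\Big\rfloor\ge\frac{k_m}{4\Lambda}\ge\frac{\sqrt d}{8\tau}.\tag{6}
$$

Let $\lambda=(256\tau)^2$ and $P=\Sigma+\lambda\,\mathrm{Id}$, and write $\|\cdot\|_*=\|\cdot\|_{P^{-1}}$. By (5), $\Delta\ge d/(4J)$, so $P\succeq M$. Lemma B.1 and the bound $\|X_t\|_*\le\lambda^{-1/2}$ give

$$
\omega_t\|X_t\|_*\le2\sqrt d,\qquad \omega_t\|X_t\|_*^2\le\frac{\sqrt d}{128\tau}.\tag{7}
$$

**Step 2: One group halves the residual.** We claim that for any fixed $z$, one group produces, with probability at least $1/2$, a vector $z'$ such that

$$
W_\ell(z-z')\le304\,\tau\|z\|_*,\qquad \|z'\|_*\le\tfrac12\|z\|_* .\tag{8}
$$

By homogeneity, assume $\|z\|_*=1$. Put $g_t=\omega_tz^\top P^{-1}X_t$. Then

$$
|g_t|\le2\sqrt d,\qquad \mathbb Eg_t^2\le\mathbb E[g_t^2/\omega_t]\le1,\qquad \mathbb E[g_tX_t]=z-\lambda P^{-1}z .
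$$

Let $m(t)$ be the largest element of $\mathcal M$ not exceeding $\max\{1,g_t^2\}$. Then $|g_t|\le4\sqrt{m(t)}$, and

$$
\mathbb E\big[|g_t|^p\mathbf 1\{m(t)=m\}\big]\le m^{p/2-1}.\tag{9}
$$

For $m=1$, (9) is Jensen's inequality. For $m>1$, it follows because $g_t^2\ge m$ on this event.

For $t$ in the group, set

$$
a_t=\frac{g_t\,\mathbf 1\{t\in S_{m(t)}\}}{|S_{m(t)}|},
$$

and set $a_t=0$ elsewhere. Summing over the levels $m$ gives $\mathbb E\sum_ta_tX_t=z-\lambda P^{-1}z$. Define the centered vector $z'=z-\lambda P^{-1}z-\sum_ta_tX_t$. We bound the three terms of (3) for the target $z-z'$, and then bound $z'$.

*Corruption term.* By (6) and the choice of $v_m$,

$$
C\|a\|_\infty\le\max_m\frac{16\Lambda\sqrt m\,C}{k_m}\le32\tau .
$$

*Noise term.* By (9) and then (6),

$$
\mathbb E\sum_t|a_t\nu_t|^p\le\sum_m\Big[\frac{v_m}{\sqrt m}\Big(\frac m{|S_m|}\Big)^{1/q}\Big]^p\le\Lambda\Big[(4\Lambda)^{1/q}\frac{2\Delta}{\sqrt d}\Big]^p\le(4\tau)^p .
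$$

So the noise term is at most $16\tau$ with probability at least $3/4$.

*Bias term.* This equals $\|\lambda P^{-1}z\|_2\le\sqrt\lambda=256\tau$.

*Residual.* The vectors $a_tX_t$ are independent. By (6) and (7),

$$
\mathbb E\|z'\|_*^2\le\sum_t\mathbb E\big[a_t^2\|X_t\|_*^2\big]\le\frac{8\tau}{\sqrt d}\,\mathbb E\Big[\frac{g_t^2}{\omega_t}\cdot\omega_t\|X_t\|_*^2\Big]\le\frac1{16}.
$$

So $\|z'\|_*\le1/2$ with probability at least $3/4$. A union bound proves (8).

**Step 3: Iteration.** Start from $z=x$ and process the $\Lambda$ independent groups in turn. Replace $z$ by $z'$ when (8) holds, and otherwise leave it unchanged. The number of replacements stochastically dominates $\mathrm{Bin}(\Lambda,1/2)$. By Hoeffding's inequality, it is at least $\Lambda/4$ except with probability $e^{-\Lambda/8}\le1/(2dKT)$.

In that case the final residual satisfies

$$
W_\ell(z)\le\|z\|_2\le(1+\sqrt\lambda)\,2^{-\Lambda/4}\|x\|_*\le257\,\tau\|x\|_* ,
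$$

where we used $\Sigma\preceq\mathrm{Id}$ and $2^{-\Lambda/4}\le1/(2dT)\le\tau$. By (8), the replacements cost at most $608\,\tau\|x\|_*$ in total. Subadditivity gives $W_\ell(x)\le900\,\tau\|x\|_{M^{-1}}$.

**Step 4: Averaging.** The set $\mathcal E_{\ell-2}(\mathcal X)$ has at most $K$ elements and is conditionally independent of the actions in batch $\ell$. So Step 3 applies to all its elements, except with probability $1/T$. Adding the three failure probabilities and using Lemma B.1 bounds the required expectation by

$$
1800\,\Lambda^2\Delta+3/T\le2000\,\Lambda^2\Delta .\qquad∎
$$

## C Regret Analysis

### C.1 Proof of Theorem 4.3

On the event of Lemma 4.1, no rule removes an optimal action from any $\mathcal X_t$. Let $t\in I_\ell$ and $2\le j\le\ell-2$. Since $X_t\in\mathcal E_j(\mathcal X_t)$, the regret in round $t$ is at most

$$
\min\Big\{2,\ 8\Lambda\max_{x\in\mathcal E_{j-2}(\mathcal X_t)}W_j(x)\Big\}.
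$$

The set $\mathcal X_t$ is independent of the scales and of the first $j$ batches. By Lemma 4.2, this quantity has expectation at most $16000\,\Lambda^3\Delta(I_j)$. The trivial bound of two covers $j=1$, where $\Delta(I_1)=1$, and the empty minimum. Failure of Lemma 4.1 adds at most two to the total. Summing over $t$ finishes the proof. ∎

### C.2 Proof of Theorem 4.4

Choose $n$ attaining $\mathcal R$, and write $\Delta=\Delta([n])$ and $N=N_{[n]}$. Let $m$ attain the maximum in the definition of $\Delta$. Put

$$
L=\log(8T),\qquad B=\Delta\sqrt{m/d},\qquad b=\frac B{32L}.
$$

**Step 1: Quiet and loud rounds.** Every $v$ with $N(v)>0$ satisfies

$$
B\le\frac{mC}{N(v)}+v\Big(\frac m{N(v)}\Big)^{1/q}.\tag{10}
$$

Call a round $t\le n$ *quiet* if $N(\nu_t)\le2mC/B$, and *loud* otherwise.

The function $N/n$ is the distribution function of the scale of a uniformly chosen round. Hence $\mathbb E\#\{t\le n:N(\nu_t)\le k\}\le k$ for every $k\ge0$. In particular,

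$$
b\,\mathbb E\#\{\text{quiet rounds}\}\le mC/16 .\tag{11}
$$

The same counting bound gives

$$
\mathbb E\sum_{t\le n}\frac1{\max\{1,N(\nu_t)\}}\le\int_0^1\min\{n,1/z\}\,dz\le L .
$$

In a loud round, $N(\nu_t)>1$, and (10) implies $\nu_t>0$ and $(B/(2\nu_t))^q\le m/N(\nu_t)$. Since $q\ge2$,

$$
\mathbb E\sum_{t\text{ loud}}(2b/\nu_t)^q\le(8L)^{-q}mL\le m/64 .\tag{12}
$$

**Step 2: The decision set.** Let $s=\lfloor d/m\rfloor\ge d/(2m)$ and $\zeta=2\sqrt{L/s}$.

If $\zeta<1$, there are $8T$ unit vectors in $\mathbb R^s$ whose pairwise inner products are at most $\zeta$ in absolute value. Indeed, for normalized random sign vectors, each of the fewer than $32T^2$ pairs fails with probability at most $2e^{-s\zeta^2/2}=1/(32T^2)$. Let $\mathcal U$ consist of these vectors and their negatives. If $\zeta\ge1$, let $\mathcal U=\{\pm e_1\}$.

Let $\mathcal X$ be the union of $m$ copies of $\mathcal U$, placed in orthogonal blocks of coordinates. Draw $x^*$ uniformly from $\mathcal X$ and set $\theta^*=\Gamma x^*$, where $\Gamma=b/\min\{1,\zeta\}$. Then

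$$
\frac\Delta{64\sqrt2\,L^{3/2}}\le\Gamma\le b\sqrt s\le1 .\tag{13}
$$

**Step 3: Noise and corruption.** Quiet rounds have no noise. In them, the adversary sets $c_t=-\mu_t$ whenever its remaining budget allows.

Loud rounds have no corruption. If $\mu_t=0$, the reward is zero. Otherwise put $\pi_t=\min\{1,(2|\mu_t|/\nu_t)^q\}$. The reward is $(\mu_t/\pi_t)\mathbf 1\{\xi_t\le\pi_t\}$, where the $\xi_t$ are independent and uniform on $[0,1]$. This reward has mean $\mu_t$. Its noise vanishes if $\pi_t=1$, and otherwise

$$
\mathbb E[|\eta_t|^p\mid\mathcal F_t]\le2|\mu_t|^p\pi_t^{1-p}=2^{1-p}\nu_t^p\le\nu_t^p .
$$

Rounds after $n$ have neither noise nor corruption.

**Step 4: The learner usually sees only zeros.** Given the scales and the learner's randomness, let $x_1,\dots,x_n$ be the actions it would play if every reward were zero. They are independent of $x^*$ and of the $\xi_t$. Each lies in the block of $x^*$ with probability $1/m$. Consider three events.

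1. Some $t\le n$ has $|\langle x_t,\theta^*\rangle|>b$. This requires $\zeta<1$ and $x_t=\pm x^*$, so its probability is at most $1/8$.
2. More than $C/b$ quiet rounds have $x_t$ in the block of $x^*$. By (11), the probability is at most $1/16$.
3. Some loud round has $x_t$ in that block and $\xi_t\le(2b/\nu_t)^q$. By (12), the probability is at most $1/64$.

With probability at least $3/4$, none of these occurs. By induction on $t$, the learner then sees only zeros and plays $x_1,\dots,x_n$.

The regret of that sequence lies in $[0,2n\Gamma]$. Its mean is $n\Gamma$, because $\mathbb Ex^*=0$. Therefore

$$
\mathbb E\,\mathrm{Reg}(T)\ge n\Gamma-\tfrac14\cdot2n\Gamma=n\Gamma/2 .
$$

Some value of $x^*$ attains at least this average, and (13) finishes the proof. ∎

### C.3 Proofs of Corollaries 4.5 and 4.6

There are at most $\Lambda$ batches, and the first two contain at most three rounds. By Theorems 4.3 and 4.4, it suffices to bound each summand of Theorem 4.3 with $\ell\ge3$.

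Under the hypothesis of Corollary 4.5, put $n=|I_{\ell-2}|$. Then $N_{I_{\ell-2}}\ge N_{[n]}$, and so $|I_\ell|\Delta(I_{\ell-2})\le4n\Delta([n])\le4\mathcal R$.

For Corollary 4.6, put $n=2^{\ell-2}-1$, so that $[n]=I_1\cup\dots\cup I_{\ell-2}$ and $|I_\ell|\le4n$. For each $v$, some $j\le\ell-2$ has $N_{I_j}(v)\ge N_{[n]}(v)/\Lambda$. Also, $\phi_m\le d^{1/2-1/q}\phi_d$ for every $m$. Consequently,

$$
\min_{j\le\ell-2}\Delta(I_j)\le\Lambda\,d^{1/2-1/q}\Delta([n]),
$$

and $1/2-1/q=(1-\epsilon)/(2(1+\epsilon))$. When $\epsilon=1$, the maximum over $m$ is attained at $m=d$, which gives the displayed formula. ∎

### C.4 Proof of Theorem 4.8

Rounds with $w_t=0$ are omitted from all sums.

**Step 1: Potential.** We have $a_t\le1$, $w_t\le1$ and $\|X_t\|_2^2/w_t\le\|V_{t-1}\|_{\rm op}^{1/2}$. Thus $\|V_t\|_{\rm op}^{1/2}$ grows by at most one per round, and

$$
\sum_ta_tw_t\le2\log\det V_T\le4d\log(1+T)\le\kappa .\tag{14}
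$$

The definition of $a_t$ and the identity $(p-1)(q-1)=1$ also give $(a_t\nu_t)^p\le a_tw_t$.

**Step 2: Confidence radius.** Let $Z_t=f(a_t\mu_t+a_t\eta_t)-a_t\mu_t$ and $e_t=\mathbb E[Z_t\mid\mathcal F_t]$. Lemma D.1 gives

$$
|e_t|\le a_tw_t,\qquad |Z_t-e_t|\le4,\qquad \operatorname{Var}(Z_t\mid\mathcal F_t)\le3a_tw_t .
$$

The vector $z_t-V_t\theta^*$ is the sum of four parts, which we bound in the $V_t^{-1}$ norm.

- The regularization part $-\theta^*$ has norm at most one.
- The corruption part has norm at most $\sum_sa_s|c_s|\le\sqrt d$, because $f$ is 1-Lipschitz and $\|X_s/w_s\|_{V_t^{-1}}\le1$.
- The bias part $\sum_se_sX_s/w_s$ has norm at most $\sqrt\kappa$. Indeed, for $\|u\|_{V_t}\le1$, its inner product with $u$ is at most $\sum_sa_s|\langle u,X_s\rangle|\le(\sum_sa_sw_s)^{1/2}$, by Cauchy–Schwarz.
- The martingale part is $G_t=\sum_{s\le t}(Z_s-e_s)X_s/w_s$.

For the last part, apply Lemma D.3 in the $V_{t-1}^{-1}$ norm and use $V_t\succeq V_{t-1}$. This shows that

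$$
\cosh\Big(\frac{\|G_t\|_{V_t^{-1}}}{4\sqrt\kappa}\Big)\exp\Big(-\frac1{3\kappa}\sum_{s\le t}a_sw_s\Big)
$$

is a supermartingale starting at one. By Ville's inequality and (14), with probability at least $1-1/T$, every $t$ satisfies

$$
\|G_t\|_{V_t^{-1}}\le4\sqrt\kappa\,\big(\log(2T)+\tfrac13\big)\le\Lambda\sqrt\kappa .
$$

On this event, $\|V_t^{-1}z_t-\theta^*\|_{V_t}\le\beta$ for all $t$. Optimism then bounds the regret of round $t$ by $2\beta w_t$. Hence $\mathbb E\,\mathrm{Reg}(T)\le2+2\beta\,\mathbb E\sum_tw_t$.

**Step 3: Passing to the quiet rounds.** Fix $v$ with $F(v)>0$ and let $H=\{t:\nu_t\le v\}$. Since $\nu_t$ is independent of $w_t$,

$$
F(v)\,\mathbb E\sum_tw_t=\mathbb E\sum_{t\in H}w_t .
$$

By (14), the rounds with $a_t=\sqrt d/C$ contribute at most $\kappa C/\sqrt d$ to the last sum. The other rounds of $H$ satisfy $\sum_tw_t^q\le v^q\kappa$. By Hölder's inequality, they contribute at most $v\kappa^{1/q}|H|^{1/p}$. Jensen's inequality now gives

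$$
\mathbb E\sum_tw_t\le\frac{\kappa C}{\sqrt d\,F(v)}+\Big(\frac\kappa{F(v)}\Big)^{1/q}v\,T^{1/p}.
$$

This proves the first claim. The second follows by comparison with the term $m=d$ of (2) and from $\mathrm{Reg}(T)\le2T$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Clipping).** Let $|u|\le1$, $\mathbb E\xi=0$ and $\mathbb E|\xi|^p\le\sigma$. Then $Z=f(u+\xi)-u$ satisfies $|Z|\le3$, $|\mathbb EZ|\le\sigma$ and $\mathbb EZ^2\le3\sigma$.

*Proof.* The bound $|Z|\le3$ is immediate. Also, $Z$ lies between $0$ and $\xi$, and $Z=\xi$ when $|\xi|\le1$. Hence $|Z-\xi|\le|\xi|^p$ and $Z^2\le3^{2-p}|\xi|^p$. ∎

**Lemma D.2.** Let $A$ be a fixed symmetric matrix and $Z$ a random matrix with $0\preceq Z\preceq\mathrm{Id}$. Then $\mathbb E\operatorname{tr}\exp(A+Z-2\mathbb EZ)\le\operatorname{tr}\exp A$.

*Proof.* For fixed symmetric $H$ and random symmetric $Z$, Corollary 3.3 of Tropp (2012) states that

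$$
\mathbb E\operatorname{tr}\exp(H+Z)\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z).
$$

Take $H=A-2\mathbb EZ$. Then use $\log\mathbb Ee^Z\preceq\mathbb Ee^Z-\mathrm{Id}\preceq2\mathbb EZ$ and the monotonicity of $\operatorname{tr}\exp$. ∎

**Lemma D.3 (after Pinelis, 1994).** If $\mathbb EY=0$ and $\|Y\|_2\le1$, then every fixed $y$ satisfies

$$
\mathbb E\cosh\|y+Y\|_2\le\cosh\|y\|_2\cdot\exp\big(\tfrac32\,\mathbb E\|Y\|_2^2\big).
$$

*Proof.* The Hessian of $\cosh\|\cdot\|_2$ at a point of norm $r$ has eigenvalues $\cosh r$ and $(\sinh r)/r\le\cosh r$. On the segment from $y$ to $y+Y$, it is therefore at most $e\cosh\|y\|_2\cdot\mathrm{Id}$. Apply Taylor's theorem, take expectations, and use $1+z\le e^z$. ∎
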